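# Certified but Biased: Sharp Limits on Backpropagation Through Semidefinite Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** SDPRLayers solves a non-convex problem through its semidefinite programming (SDP) relaxation and certifies the gradient of each training sample. Stochastic training needs more: the average of these gradients should be the gradient of the expected loss. We determine exactly when this holds in two settings.

In the first, fixed quadratic constraints define a smooth feasible set of codimension $c$ and satisfy Abadie's qualification, and the costs stay in the interior of the tight region. Certified gradients are unbiased for all such data if and only if no pair of feasible points passes an explicit rank test. Passing it requires $2c-1$ constraints, and this number is sharp for every $c\ge1$. In matrix-weighted localization with handedness constraints, the expected loss and the mean certified gradient can be prescribed independently, up to a common scale factor and an additive constant.

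In the second, we differentiate the standard relaxation for synchronizing $N\ge4$ orthogonal $d\times d$ matrices, tight or not, under dense Gaussian cost noise. Backpropagation is unbiased for all smooth losses if and only if $Nd(d+1)/2+1$ is not a triangular number. For $d=3$ it therefore fails precisely at $N=9,15,42,54,\dots$

## I. Introduction

Optimization layers let a robotics pipeline combine learned components with geometric models. Holmes, Dümbgen, and Barfoot [1] observed that a local solver inside such a layer may differentiate the wrong minimum. Their SDPRLayer solves an SDP relaxation instead, tightened by redundant constraints, and returns the Jacobian of the certified global solution. When the relaxation is loose, it differentiates the relaxed solution.

The guarantee in [1] concerns one problem instance. The natural improvement is a guarantee for training, namely that these gradients are unbiased. The obstacle appears in the first experiment of [1], where the certified minimizer jumps from one basin to another. A parameter change alters the fraction of samples in each basin, and no per-sample Jacobian records this effect.

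It is well known that jumps can bias gradients. We ask which relaxations can jump. In both modes of the layer, the answer turns out to be governed by the number of constraints.

### A. Contributions

Our results on certified solutions assume fixed constraints, Abadie's qualification, and tightness under all small perturbations of the cost matrix.

1. We characterize tightness near a tie. A tie among $j$ linearly independent, nondegenerate minimizers requires $jc-\binom j2$ constraints, and this bound is attained (Theorem 2 and Proposition 7).
2. We show that the case $j=2$ decides whether certified gradients can be biased (Theorem 3). Bias is impossible with at most $2c-2$ constraints. For $c\ge2$, it is thus made possible by the redundant constraints that [1] is designed to support.
3. We show that the bias can be total (Theorem 4). In a simple gating problem with uniformly distributed 3D outliers, the true gradient is exactly $-1/4$ times the mean certified gradient (Proposition 7).

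For relaxed solutions of orthogonal synchronization, including Max-Cut, we prove the triangular-number law for $N\ge4$ and dense Gaussian noise (Theorem 6). None of these results contradicts the per-instance guarantee of [1]. They show how far it can be extended.

### B. Outline

Section II reviews related work and Section III fixes the setting. Sections IV and V treat certified and relaxed solutions, respectively. Section VI gives examples and Section VII concludes. The Appendix proves a dimension count.

## II. Related Work

### A. Tightness and Redundant Constraints

Cifuentes et al. [2] give conditions under which a corank-one certificate makes tightness stable. Cifuentes, Harris, and Sturmfels [3] study the region where such certificates exist. For nearest-point problems on generic finite complete intersections, they find that its pieces only touch. We extend stability to ties and determine when corank one is also necessary.

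The necessity part of Theorem 2 adapts Hilbert's method of perturbing a sum of squares with prescribed zeros [4], [5]. Blekherman, Smith, and Velasco [6] used this method to characterize the irreducible varieties on which every nonnegative quadratic form is a sum of squares. Those varieties lie on $\binom{c+1}2$ independent quadrics, which is our count at $j=c$. Brynte et al. [7] applied this theory to find loose rotation problems. The practical value of handedness constraints was shown in [8].

### B. Uniqueness of SDP Solutions

Generic SDPs have unique solutions [9], and triangular numbers govern their ranks and faces [10], [11]. Our count in Section V builds on that of Boumal, Voroninski, and Bandeira [12]. Bellon et al. [13] classify the singularities along a path of SDPs, including isolated jumps. These results do not decide whether the costs with several solutions form a hypersurface, which is what matters for bias. We decide this for the relaxations underlying SATNet [14] and SE-Sync [15].

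### C. Bias of Pathwise Gradients

The boundary term caused by a discontinuity is known in variational inference [16], differentiable simulation [17], nonlinear least squares [18], and integer programming layers [19]. Bolte et al. [20] obtain cycles from implicit differentiation when its invertibility hypothesis fails. In our certified examples, the hypotheses of [1] hold almost surely.

## III. Background

### A. Notation

Let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices with the trace inner product. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Let $\Delta(k)=k(k+1)/2$. Its values at positive integers are the *triangular numbers*.

We use three standard facts about semialgebraic sets and maps [21].

- If the nonempty fibers of a map all have dimension at least (at most) $k$, then the dimension of its domain exceeds that of its image by at least (at most) $k$.
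- A map on Euclidean space is $C^1$ outside a set of positive codimension.
- Along every line, a real function is piecewise monotone and $C^1$, with a uniform bound on the number of pieces.

### B. Semidefinite Relaxations and Certificates

As in [1], the layer minimizes $f_Q(x)=x^\top Qx$ over

$$\Omega=\{x\in\mathbb R^n:\ e^\top x=1,\quad x^\top A_ix=0,\ i=1,\dots,m\}.$$

Here $e$ selects the homogenizing coordinate, and $m$ does not count the homogenizing constraint. Put $A_0=ee^\top$, $A_\lambda=\sum_{i=1}^m\lambda_iA_i$, and $\mathcal N_x=\{A_\lambda x:\lambda\in\mathbb R^m\}$.

We assume the Abadie constraint qualification (ACQ) throughout $\Omega$. That is, $\Omega$ is a smooth manifold of dimension $n-1-c$ and $\dim\mathcal N_x=c$ at every point. Its tangent spaces $T_x$ then satisfy

$$T_x\perp e,\qquad \mathcal N_x^\perp=T_x\oplus\mathbb Rx. \tag{1}$$

The number of redundant constraints is $m-c$.

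A *certificate* for $Q$ is a matrix $H=Q+A_\lambda-vA_0\succeq0$ with $Hx=0$ for some $x\in\Omega$. Then $v$ is the minimum value and the minimizers are the points of $\Omega\cap\ker H$. The Hessian of $f_Q|_\Omega$ at a minimizer is $2H|_{T_x}$. The minimizer is *nondegenerate* if this Hessian is positive definite, which is automatic when $H$ has corank one.

Let $\mathcal T$ be the set of costs that have a certificate. We call costs in its interior $\mathcal T^\circ$ *stably tight*. If $Q\in\mathcal T^\circ$, then $Q-\epsilon I\in\mathcal T$ for some $\epsilon>0$, so $f_Q\ge\epsilon|x|^2-\text{const}$ on $\Omega$. This and the implicit function theorem give two facts for $Q\in\mathcal T^\circ$.

**(F1)** Minimizers of nearby costs are uniformly bounded. As the cost tends to $Q$, they accumulate only at minimizers of $Q$.

**(F2)** Suppose $Q$ has finitely many minimizers, all nondegenerate. Then every nearby cost has exactly one critical point near each of them. These points vary smoothly and include all global minimizers.

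### C. Gradients of an Expected Loss

Let the cost $Q(\theta,\xi)$ depend on random data $\xi$ and on a parameter $\theta$ in an open set $\Theta$. Write $x(Q)$ for the output of the layer. For a smooth loss $\ell$, define

$$R(\theta)=\mathbb E\,\ell\big(x(Q(\theta,\xi))\big),\qquad F(\theta)=\mathbb E\,\nabla_\theta\,\ell\big(x(Q(\theta,\xi))\big).$$

Backpropagation is *unbiased* if $F=\nabla R$. We call the data model *certified* if:

- $\xi$ ranges over a compact metric space, and $Q$ and $\nabla_\theta Q$ are continuous;
- every $Q(\theta,\xi)$ is stably tight;
- for each $\theta$, a corank-one certificate exists almost surely.

In a certified model, Theorem 4 and Lemma 5 of [1] apply almost surely, so $F$ is the mean gradient returned by the SDPRLayer.

## IV. Differentiation of Certified Solutions

### A. Tightness Near a Tie

**Definition 1 (Switching Pair).** A linearly independent set $\Gamma=\{x_1,\dots,x_j\}\subset\Omega$ is *regular* if $\Omega\cap\operatorname{span}\Gamma=\Gamma$ and $T_{x_a}\cap\operatorname{span}\Gamma=0$ for all $a$. Let $\rho(\Gamma)$ be the rank of the map

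$$\lambda\mapsto(A_\lambda x_1,\dots,A_\lambda x_j). \tag{2}$$

A *switching pair* is a regular pair with $\rho=2c-1$.

On the line $(1-t)x+ty$ through two feasible points, constraint $i$ equals $2t(1-t)\,x^\top A_iy$. Hence a pair is regular exactly when its line is not contained in $\Omega$.

**Theorem 2 (Tightness Near a Tie).** *Let $\Gamma$ be a regular set of $j$ points.*

*(a) If all points of $\Gamma$ minimize one stably tight cost, then*

$$\rho(\Gamma)=jc-\tbinom j2. \tag{3}$$

*In particular, $m\ge jc-\binom j2$.*

*(b) Conversely, suppose (3) holds and $Q$ has a certificate with kernel $\operatorname{span}\Gamma$. Then $Q$ is stably tight, and every nearby cost has a certificate whose kernel is spanned by minimizers.*

*Proof.* The image of (2) lies in

$$W_\Gamma=\Big\{(u_a)\in\prod_a\mathcal N_{x_a}:\ x_b^\top u_a=x_a^\top u_b\text{ for }a<b\Big\}.$$

A dependence among these $\binom j2$ equations is an antisymmetric matrix $\omega$ with $\sum_b\omega_{ab}x_b\in\mathcal N_{x_a}^\perp$ for all $a$. By (1), linear independence, and $T_{x_a}\cap\operatorname{span}\Gamma=0$, this forces $\omega=0$. Thus $\dim W_\Gamma=jc-\binom j2$, and (3) says that (2) maps onto $W_\Gamma$.

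(a) Let $P$ be the orthogonal projector onto $(\operatorname{span}\Gamma)^\perp$. Adding a small positive multiple of $P$ to the cost gives $Q_1\in\mathcal T^\circ$, with a certificate $H_1=Q_1+A_\lambda-vA_0$ whose kernel is $\operatorname{span}\Gamma$. By regularity, the minimizers of $Q_1$ are exactly the $x_a$, and they are nondegenerate.

Take $(u_a)\in W_\Gamma$, and let $Y$ and $U$ have columns $x_a$ and $u_a$. Since $Y^\top U$ is symmetric, so is

$$B=UY^\dagger+(UY^\dagger)^\top-(Y^\dagger)^\top Y^\top UY^\dagger,$$

and $Bx_a=u_a$. By (1), each $x_a$ is critical for $Q_1+tB$, with value $v$. By (F2), all of them remain minimizers for small $t\ne0$.

A certificate $Q_1+tB+A_\mu-vA_0$ therefore annihilates every $x_a$. Subtracting $H_1x_a=0$ gives $tu_a=A_{\lambda-\mu}x_a$ for all $a$. So (2) is onto.

(b) Adding $A_\lambda-vA_0$ to a cost preserves its certificates. We may thus assume $Q\succeq0$ with kernel $\operatorname{span}\Gamma$.

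For $Q'$ near $Q$, the implicit function theorem gives critical points $x_a'$ near $x_a$, with values $v_a$ near zero. Linear independence and the tangent condition persist for $\Gamma'=\{x_a'\}$. So does surjectivity of (2), since rank is lower semicontinuous and $\dim W_{\Gamma'}$ is unchanged. We can also choose uniformly bounded vectors $\alpha_a\perp T_{x_a'}$ with $\alpha_a^\top x_b'=\delta_{ab}$. Set

$$v=\min_av_a,\qquad E=\sum_a(v_a-v)\alpha_a\alpha_a^\top\succeq0,\qquad Q''=Q'-vA_0-E.$$

The vector $Q''x_a'$ is orthogonal to $T_{x_a'}$ and to $x_a'$. Hence $(Q''x_a')_a\in W_{\Gamma'}$, and this tuple tends to zero as $Q'\to Q$. Since (2) has constant rank, there are multipliers $\lambda\to0$ for which $H''=Q''+A_\lambda$ annihilates $\Gamma'$.

Now $H''\to Q$, and $Q$ has $n-j$ positive eigenvalues. So for $Q'$ close to $Q$, we have $H''\succeq0$ with kernel $\operatorname{span}\Gamma'$. The matrix $H''+E=Q'+A_\lambda-vA_0$ is then a certificate. Its kernel is spanned by the $x_a'$ with $v_a=v$. ∎

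For $j=1$, condition (3) is the ACQ, and part (b) is the known stability under cost perturbations [2]. If a cost in $\mathcal T$ has exactly $j$ minimizers, linearly independent and nondegenerate, then they form a regular set, because their span lies in $\ker H$.

### B. When Certified Gradients Are Unbiased

**Theorem 3 (Dichotomy).** *Under the ACQ, the following are equivalent.*

1. *There is no switching pair.*
2. *Every stably tight cost has a certificate of corank one.*
3. *Backpropagation is unbiased for every certified model and every smooth loss.*

*All three hold if $m\le2c-2$. When they hold, and the open spectral-norm ball of radius $r$ about $Q$ lies in $\mathcal T$, the derivative of $x=x(Q)$ in direction $B$ has norm at most $|x|^3\|B\|/r$.*

*Proof. (1 ⇒ 2).* Two minimizers of a stably tight cost form a regular pair. Otherwise their whole line would consist of minimizers, contradicting (F1). By Theorem 2(a), the minimizer is therefore unique on $\mathcal T^\circ$, and by (F1) it is continuous there.

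We next show that $x=x(Q)$ is nondegenerate for every $Q\in\mathcal T^\circ$. Fix $0\ne a\in T_x$, put $s(y)=a^\top(y-x)$, and consider the quadratic costs

$$f_t=f_Q-\epsilon s^2-ts,\qquad |t|\le\epsilon L.$$

By (F1), we can choose $L$ and then $\epsilon>0$ so that all these costs are stably tight and their minimizers $y_t$ satisfy $|s(y_t)|<L$. From

$$f_t(y_t)\le f_t(x)=f_Q(x)\le f_Q(y_t)$$

we obtain $s(y_t)\,(\epsilon s(y_t)+t)\ge0$. Thus $s(y_t)\ge0$ at $t=\epsilon L$ and $s(y_t)\le0$ at $t=-\epsilon L$.

By continuity, $s(y_t)=0$ for some $t$. The same inequalities then give $y_t=x$. Stationarity along $a$ forces $t=0$, so $x$ minimizes $f_Q-\epsilon s^2$. The Hessian of $f_Q|_\Omega$ is therefore positive along $a$.

Now let $P$ project onto $x^\perp$, and take $r$ as in the statement. The point $x$ is critical for every cost $Q-\epsilon P$. The set of $\epsilon\in[0,r)$ for which it is the minimizer is closed by continuity and open by (F2). It is thus all of $[0,r)$. Adding $\epsilon P$ to a certificate of $Q-\epsilon P$ gives a certificate $H\succeq\epsilon P$ for $Q$, which has corank one when $\epsilon>0$.

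*The Jacobian bound.* The derivative $\dot x\in T_x$ satisfies $w^\top H\dot x=-w^\top Bx$ for all $w\in T_x$. Since $e^\top\dot x=0$ and $e^\top x=1$, we have $|P\dot x|\ge|\dot x|/|x|$. Take $w=\dot x$ and let $\epsilon\to r$.

*(2 ⇒ 3).* By (F2), the solution is smooth on $\mathcal T^\circ$. The data space is compact, so we may differentiate under the expectation.

*(3 ⇒ 1).* Suppose $\{x,y\}$ is a switching pair, and choose $i$ with $x^\top A_iy\ne0$. For $z\in\Omega$ near $x$, let $P_z$ project onto $\operatorname{span}(z,y)^\perp$ and set

$$\alpha_z=e-\frac{A_iy}{z^\top A_iy},\qquad Q_{z,\tau}=P_z+\tau\alpha_z\alpha_z^\top. \tag{4}$$

Then $\alpha_z^\top z=0$, $\alpha_z^\top y=1$, and $\alpha_z\perp T_y$. So $z$ and $y$ are critical for $Q_{z,\tau}$, with values $0$ and $\tau$.

Apply Theorem 2(b) and (F2) at $Q_{x,0}$. For $(z,\tau)$ near $(x,0)$, the cost is stably tight. Its unique minimizer is $z$ if $\tau>0$ and $y$ if $\tau<0$, with a corank-one certificate in both cases.

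Take $z=x$ and $\tau=\delta(\theta-t)$, where $\delta>0$ is small, $|\theta|<1$, and $t$ has a positive smooth density $\pi$ on $[-1,1]$. This model is certified, and

$$F=0,\qquad R'(\theta)=\big(\ell(x)-\ell(y)\big)\pi(\theta). \tag{5}$$

It is biased whenever $\ell(x)\ne\ell(y)$. ∎

**Remark 1 (Role of Stability).** Special costs on the boundary of $\mathcal T$ can switch with fewer constraints, as linear costs on $\{\pm1\}^2$ do. Such ties are exceptional. Costs with a certificate annihilating $x$ and $y$ lie in a linear space of dimension at most $\Delta(n-2)+\rho+1$, and pairs $(x,y)$ have $2(n-1-c)$ degrees of freedom. If $\Omega$ is compact with no switching pair, then $\rho\le2c-2$, so certified ties have dimension at most $\Delta(n)-2$. Almost every line of costs misses them.

### C. How Large the Bias Can Be

**Theorem 4 (Arbitrary Gradient Fields).** *Let $\{x,y\}$ be a switching pair such that $x$ is not a critical point of $\ell|_\Omega$. Let $R_0$ be any smooth function and $F_0$ any smooth vector field on $\mathbb R^p$. For all small $\epsilon>0$, there is a certified model on $\Theta=(-1,1)^p$ with*

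$$R=\text{const}+\epsilon R_0,\qquad F=\epsilon F_0.$$

*Proof.* Choose a smooth curve $z(s)$ in $\Omega$ with $z(0)=x$ and $\ell(z(s))=\ell(x)+s$. Put $\psi=\nabla R_0-F_0$ and $\phi=R_0-\theta^\top\psi$. Let $\xi=(i,\sigma,t)$ be uniform on $\{1,\dots,p\}\times\{\pm1\}\times[-1,1]$. Use the cost (4) with

$$z=z\big(2\epsilon(\phi+p\sigma\psi_i)\big),\qquad\tau=\delta(\sigma\theta_i-t).$$

This model is certified for small $\epsilon,\delta>0$. Given $(i,\sigma)$, the minimizer is $z$ with probability $(1+\sigma\theta_i)/2$, and is the fixed point $y$ otherwise. Averaging over $(i,\sigma)$ gives

$$R=\tfrac12\big(\ell(x)+\ell(y)\big)+\epsilon(\phi+\theta^\top\psi)=\text{const}+\epsilon R_0,$$

$$F=\epsilon\Big(\nabla\phi+\sum_i\theta_i\nabla\psi_i\Big)=\epsilon(\nabla R_0-\psi)=\epsilon F_0.\qquad∎$$

The mean training dynamics can therefore ascend a strongly convex risk, or circle forever.

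**Remark 2 (No Other Backward Pass Is Unbiased).** By (5), estimating $R'(0)$ amounts to estimating a density at a point. No function of finitely many samples does this without bias for all smooth densities (cf. [22]). Indeed, take $\pi_b(t)=\frac12+k(t/b)$ for a small smooth bump $k$ with $\int k=0$ and $k(0)\ne0$. As $b\to0$, the mean of any integrable estimator tends to its mean under the uniform density, while $\pi_b(0)$ stays different from $\frac12$.

## V. Differentiation of Relaxed Solutions

The other mode of [1], SDPR-SDP, differentiates the SDP solution regardless of its rank. We study this operation for

$$\min_X\ \langle Q,X\rangle\quad\text{s.t.}\quad X\succeq0,\quad X_{ii}=I_d,\ i=1,\dots,N. \tag{6}$$

Here $X$ has size $n=Nd$ and there are $M=N\Delta(d)$ scalar constraints. For $d=1$ this is the Max-Cut relaxation. For $d=2,3$ it is the usual block relaxation of rotation synchronization [15].

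Let $X(Q)$ be the solution of least Frobenius norm. This map is bounded and semialgebraic, so it is differentiable almost everywhere. Define $R$ and $F$ with $X$ in place of $x$. Let $\mathcal Z$ be the set of costs with more than one solution. By compactness, $X$ is continuous at every cost outside $\mathcal Z$.

For $r\ge d$, let $\mathcal M_r$ be the set of $V\in\mathbb R^{n\times r}$ whose $d\times r$ blocks satisfy $V_iV_i^\top=I_d$. It is a manifold of dimension $nr-M$. Define

$$\mathcal S(V)=\{S\in\mathbb S^r:\ V_iSV_i^\top=0\text{ for all }i\}.$$

We always have $\dim\mathcal S(V)\ge\Delta(r)-M$. The Appendix proves that this is generically sharp.

**Lemma 5.** *If $N\ge4$ and $r\ge d$, then $\dim\mathcal S(V)=\max\{0,\Delta(r)-M\}$ outside a semialgebraic subset of $\mathcal M_r$ of positive codimension.*

**Theorem 6 (Triangular-Number Law).** *Let $d\ge1$ and $N\ge4$. Let the cost be $Q_\theta+\sigma G$, where $Q_\theta$ is $C^1$ in $\theta$, $\sigma>0$, and $G$ is standard Gaussian on $\mathbb S^n$.*

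*(a) If $M+1$ is not triangular, then $\mathcal Z$ has codimension at least two, and $F=\nabla R$ for every smooth loss.*

*(b) If $M+1$ is triangular, then $\mathcal Z$ has codimension one. Moreover, let $B\in\mathbb S^n$ be any matrix that is not block diagonal, and take $\ell(X)=\langle B,X\rangle$ and $Q_\theta=Q_0+\theta B$. Then $R'(\theta)<F(\theta)$ for all $Q_0$, $\theta$, and $\sigma$.*

*Proof. Step 1: the dimension of $\mathcal Z$.* Let $Q\in\mathcal Z$. Take a solution $VV^\top$ in the relative interior of the optimal face, with $V\in\mathcal M_r$ of rank $r$. Every other solution has its range inside that of $V$. Its difference from $VV^\top$ is thus $VSV^\top$ with $0\ne S\in\mathcal S(V)$. So $V$ belongs to

$$\mathcal V_r=\{V\in\mathcal M_r:\ \operatorname{rank}V=r,\ \mathcal S(V)\ne0\}.$$

Since $I_n$ is strictly feasible, the dual optimum is attained. Complementary slackness places $Q$ in

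$$L_V=\{H+\Lambda:\ H,\Lambda\in\mathbb S^n,\ HV=0,\ \Lambda\text{ block diagonal}\}.$$

This space has dimension at most $\Delta(n-r)+M$ and depends only on the range of $V$.

Let $\kappa_r$ be the codimension of $\mathcal V_r$ in $\mathcal M_r$. The set $\{(V,Q):V\in\mathcal V_r,\ Q\in L_V\}$ has dimension at most $nr-\kappa_r+\Delta(n-r)$. Let $\mathcal Z_r$ be its projection to $Q$, so that $\mathcal Z\subset\bigcup_r\mathcal Z_r$.

A fiber of this projection that contains $V$ also contains $V(I+S)^{1/2}O$, for all small $S\in\mathcal S(V)$ and all $O\in\mathrm O(r)$. Its dimension is therefore at least $\Delta(r-1)+\max\{1,\Delta(r)-M\}$. Using $\Delta(n)=\Delta(n-r)+nr-\Delta(r-1)$, we get

$$\operatorname{codim}\mathcal Z_r\ \ge\ \kappa_r+\max\{1,\Delta(r)-M\}. \tag{7}$$

The right side is always at least one. It is at least two if $\Delta(r)\ge M+2$. It is also at least two if $\Delta(r)\le M$, because Lemma 5 then gives $\kappa_r\ge1$. Only the case $\Delta(r)=M+1$ remains.

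*Step 2: the bias is a sum of jumps.* Fix a mean cost $\bar Q$ and a direction $B\ne0$. Write $\sigma G=G_\perp+\tau B$ with $G_\perp\perp B$. The scalar $\tau$ is independent of $G_\perp$ and has a Gaussian density $\pi$.

The function $g(\tau)=\ell(X(\bar Q+G_\perp+\tau B))$ is piecewise $C^1$. Its variation is bounded uniformly in $G_\perp$, because the entries of $X$ are bounded and have boundedly many monotone pieces. Integration by parts gives

$$\partial_B\,\mathbb E\,\ell(X)-\mathbb E\,\partial_B\,\ell(X)=\mathbb E\sum_\tau\pi(\tau)\big(g(\tau+)-g(\tau-)\big). \tag{8}$$

If $\mathcal Z$ has codimension at least two, its projection along $B$ is a null set. Almost every line then misses $\mathcal Z$, and (8) vanishes. The chain rule proves (a).

*Step 3: constructing jumps.* Suppose $\Delta(r)=M+1$, so that $d<r<n$. Rank-$r$ matrices form a nonempty open subset of $\mathcal M_r$. By Lemma 5, one of them has $\mathcal S(V)=\mathbb RS_0$ with $S_0\ne0$. The matrix $E=VS_0V^\top$ is nonzero and has zero diagonal blocks.

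We can arrange $\langle B,E\rangle\ne0$. First permute the $V_i$ so that $B_{ij}$ and $E_{ij}$ are both nonzero for some $i<j$. Then replace each $V_i$ by $O_iV_i$, with independent Haar-distributed $O_i\in\mathrm O(d)$. The terms $\langle B_{ij},O_iE_{ij}O_j^\top\rangle$, $i<j$, are orthogonal in $L^2$ by sign symmetry. One of them is not identically zero, as aligning singular vectors shows. So their sum is nonzero for some choice of the $O_i$.

Let $K$ be the range of $V$, and let $Q_*$ project onto $K^\perp$. For $(Q,\tau,\Lambda)$ near $(Q_*,0,0)$, consider the Schur complement on $K$ of

$$H=Q+\tau B-\Lambda.$$

At the base point, its derivative in $(\tau,\Lambda)$ is $V^\top(\tau B-\Lambda)V$, up to a fixed congruence. The matrices $V^\top\Lambda V$ fill the hyperplane $S_0^\perp$, and $\langle V^\top BV,S_0\rangle\ne0$. The derivative is thus an isomorphism $\mathbb R^{M+1}\to\mathbb S^r$.

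By the implicit function theorem, every $Q$ near $Q_*$ admits small $\tau(Q)$ and $\Lambda(Q)$ for which the Schur complement vanishes. Then $H\succeq0$, and its kernel is spanned by the columns of a matrix $V'$ near $V$.

The map $S\mapsto(V_i'SV_i'^\top)_i$ is still surjective. So it sends some $S_1\succ0$ near $I$ to $(I_d,\dots,I_d)$, and it has a kernel vector $S_0'$ near $S_0$. For small $|s|$, the matrices

$$V'(S_1+sS_0')V'^\top$$

are feasible and complementary to $H$. They are all optimal for $Q+\tau(Q)B$, and $\langle B,\cdot\rangle$ is not constant on them. Hence an open set of lines parallel to $B$ meets $\mathcal Z$. With (7), this shows that $\mathcal Z$ has codimension one.

For $\ell=\langle B,\cdot\rangle$, the function $g$ is a supergradient of the concave optimal value along the line. All its jumps are therefore downward, and every line just constructed has one. These lines have positive probability, so (8) is strictly negative. ∎

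Among $N\ge4$, the biased sizes are as follows.

| $d$ | Values of $N$ |
|---|---|
| 1 | 5, 9, 14, 20, 27, … |
| 2 | 9, 18, 30, 45, 63, … |
| 3 | 9, 15, 42, 54, 99, … |

**Remark 3.** Some lower bound on $N$ is needed. For $N=d=2$, the solution is given by a polar factor and jumps across $\det Q_{12}=0$, although $M+1=7$.

**Remark 4.** For $d=1$ there are finitely many rank-one feasible matrices, so tight samples have zero Jacobian almost surely. In case (a), the whole gradient is carried by the samples that cannot be certified.

## VI. Examples

### A. Polynomial Example

The first experiment of [1] uses $x=(1,t,t^2,t^3)$, for which $c=2$. Its constraints are

$$x_0x_2=x_1^2,\qquad x_0x_3=x_1x_2,\qquad x_1x_3=x_2^2.$$

At $t=0$, the first two gradients are independent and the third vanishes. The third is nonzero at $t=1$, so this pair has $\rho=3=2c-1$. The single redundant constraint in that experiment is exactly what allows stable tightness through a switch.

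### B. Outlier Gating Example

Consider choosing one of $j\ge2$ hypotheses, each with a state in $\mathbb R^D$, $D\ge0$. Use variables $(b_a,u_a)\in\mathbb R^{1+D}$, with homogenizing coordinate $\sum_ab_a$, and constraints

$$b_ab_{a'}=0\quad(a<a'),\qquad b_au_{a'}=0\quad(a\ne a'). \tag{9}$$

For $j=2$, this encodes the fusion of a prior with one measurement $y$ under a truncated least-squares cost [23]:

$$\min_{z\in\mathbb R^D}\ |z|^2+\min\{w|z-y|^2,\,1\}. \tag{10}$$

The lifted cost is $|u_1|^2+w|u_1-b_1y|^2+|u_2|^2+b_2^2$, with $z=u_1+u_2$. We learn the gain $\theta=w/(1+w)$.

**Proposition 7.** *(a) Formulation (9) satisfies the ACQ with $c=(j-1)(D+1)$. It has exactly $jc-\binom j2$ constraints and admits a stably tight tie at a regular set of $j$ points. In particular, the threshold $2c-1$ is sharp for every $c\ge1$.*

*(b) Let $D\ge1$, let the loss in (10) be $|z|^2$, and let $y$ be uniform on the centered ball of radius $L>1$. On $L^{-2}<\theta<1$ the model is certified, $F>0$, and*

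$$R'(\theta)=\frac{2-D}{4}\,F(\theta).$$

*Proof.* (a) The feasible set consists of $j$ disjoint copies of $\mathbb R^D$. On copy $a$, the constraint gradients span the coordinates $(b_{a'},u_{a'})$ with $a'\ne a$. This gives the ACQ, and $m=\binom j2(2D+1)=jc-\binom j2$.

One point from each copy forms a regular set $\Gamma$. Suppose a combination of constraints has zero gradient on $\Gamma$. Its $u_{a'}$-component at the point of copy $a$ shows that the multiplier of $b_au_{a'}$ vanishes. The $b$-components then show that the remaining multipliers vanish. So $\rho(\Gamma)=m$, and Theorem 2(b) applies to the projector onto $(\operatorname{span}\Gamma)^\perp$.

(b) Let $v=\min\{\theta|y|^2,1\}$. Adding $2vb_1b_2-v(b_1+b_2)^2$ to the lifted cost gives

$$(1+w)|u_1-\theta b_1y|^2+|u_2|^2+(\theta|y|^2-v)b_1^2+(1-v)b_2^2.$$

This certificate has corank one unless $\theta|y|^2=1$. In that case, its kernel is spanned by one point of each copy. By Theorem 2(b), the model is certified.

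The solution is $z=\theta y$ if $\theta|y|^2<1$ and $z=0$ if $\theta|y|^2>1$. Integration gives

$$R(\theta)=\frac{D}{(D+2)L^D}\,\theta^{1-D/2},\qquad F(\theta)=\frac{2R(\theta)}{\theta}.\qquad∎$$

For $D=3$, every nonzero certified descent step that stays in this interval increases the expected error. For $D=6$, the mean certified gradient is exactly the negative of the true gradient.

### C. Localization Example

The localization layer of [1] minimizes a sum of matrix-weighted squared residuals $|y_k-Cp_k-t|^2_{W_k}$. Here $C$ is a rotation, $p_k$ is a landmark, and we express the translation $t$ in the camera frame. One rotation has codimension $c=6$, so switching requires $\rho=11$.

**Proposition 8.** *Take the entries of the matrices as variables, together with the homogenizing coordinate.*

*(a) The constraints $C^\top C=CC^\top=I$, which define $\mathrm O(3)$, have no switching pair.*

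*(b) With $C^\top C=I$ and the handedness constraints $\operatorname{cof}C=C$, every pair of distinct rotations is switching. The models of Theorem 4 can then be realized by matrix-weighted localization with twelve fixed landmarks, with weights and measurements depending on $(\theta,\xi)$.*

*(c) For $N\ge2$, no quadratic description of $\mathrm{SO}(3)^N$ satisfying the ACQ has a switching pair.*

*Proof.* Since $x^\top A_\lambda x=0$, the rank $\rho$ can be computed from the ordinary, dehomogenized gradients.

(a) Multipliers $(S,T)\in\mathbb S^3\times\mathbb S^3$ give the gradient $2(CS+TC)$. It vanishes at $C_1$ and $C_2$ whenever $T$ commutes with $C_1C_2^\top$ and $S=-C_1^\top TC_1$. Both $T=I$ and $T=aa^\top$ qualify, where $a$ is a real eigenvector of $C_1C_2^\top$. So $\rho\le10$.

(b) Let $S\in\mathbb S^3$ and $U\in\mathbb R^{3\times3}$ be the multipliers. Along $dC=CE$, the combined constraint has derivative

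$$\big\langle 2S+\Phi(\operatorname{sym}(C^\top U)),\,E\big\rangle,\qquad\Phi(Y)=(\operatorname{tr}Y)I-2Y.$$

The map $\Phi$ is invertible on $\mathbb S^3$. Hence $\rho$ is six plus the rank of $U\mapsto\operatorname{sym}((C_1-C_2)^\top U)$. For distinct rotations, $C_1-C_2$ has a one-dimensional kernel $\mathbb Ra$. The image is then $\{Y\in\mathbb S^3:a^\top Ya=0\}$, of dimension five. So $\rho=11$, and the pair is regular by compactness.

For the realization, let $p_1,\dots,p_6$ be the coordinate vectors and their pairwise sums. The $p_kp_k^\top$ form a basis of $\mathbb S^3$. Every quadratic form in $C$ is therefore $2\sum_k|Cp_k|^2_{W_k}$ plus a combination of $2\times2$ minors, with symmetric $W_k$ depending linearly on the form.

Modulo the constraints, the minors are linear in $C$, and adding $\gamma I$ to each $W_k$ adds a constant. The costs in Theorem 4 are bounded, so one $\gamma$ makes all weights positive definite. The measurements $y_1,y_2,y_3$ can then match any linear term in $2\sum_k|y_k-Cp_k|^2_{W_k}$, with $y_4=y_5=y_6=0$.

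Use landmarks $\pm p_k$, measurements $\pm y_k$, and weights $W_k$. The translation decouples as $2t^\top(\sum_kW_k)t$. Each certificate gains a positive definite block, and $c$ and $\rho$ are unchanged. Theorem 2(b) shows that the resulting model is certified.

(c) Differences of rotations span $\mathbb R^{3\times3}$. Taking mixed differences shows that a quadratic polynomial vanishing on $\mathrm{SO}(3)^N$ has no terms coupling two rotations. It is thus a sum of single-rotation constraints. Each rotation contributes at most eleven to $\rho$, by the dimension of $W_\Gamma$, or at most six if the two points agree there. Hence $\rho\le11N<12N-1$. ∎

By (c), a layer with several rotations cannot be made stably tight at a tie by adding constraints alone. It needs new variables.

## VII. Conclusion and Future Work

We have determined when per-sample correctness extends to the gradient of the expected loss. For stably tight relaxations with fixed constraints and the ACQ, the extension holds exactly when there is no switching pair, and the sharp threshold is $2c-1$ constraints. For relaxed synchronization with $N\ge4$ under dense Gaussian noise, it holds exactly when the number of constraints is not one less than a triangular number.

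Theorem 6 does not quantify the bias at the exceptional sizes, and it does not cover sparse measurement graphs. Both questions remain open, as does the case of learned constraints.

## Appendix: Proof of Lemma 5

Quadrics through generic subspaces are studied in general in [24]. We give a direct proof of the case we need.

Let $V$ first range over all of $\mathbb R^{n\times r}$, and put $q=\max\{0,\Delta(r)-M\}$. Fix $S\in\mathbb S^r$ of rank $s\ge1$, and set

$$a=\min\{d,s/2\},\qquad\eta=\Delta(d)-\Delta(d-a)=da-\tfrac12a(a-1).$$

*The condition $V_iSV_i^\top=0$ has codimension at least $\eta$.* After a change of basis, it involves only a $d\times s$ submatrix of $V_i$. The rows of this submatrix must span an isotropic subspace of a nondegenerate form on $\mathbb R^s$, of some dimension $k\le a$.

Isotropy imposes $\Delta(k)$ independent equations on a full-rank $k\times s$ matrix. Such subspaces therefore form a set of dimension at most $k(s-k)-\Delta(k)$. Choosing the rows adds $dk$ parameters, so the codimension is at least $(d-k)(s-k)+\Delta(k)$.

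Put $g=a-k\in\{0,\frac12,1,\dots\}$. Since $s\ge2a$ and $d-k\ge g$,

$$(d-k)(s-k)+\Delta(k)-\eta\ \ge\ (d-k)g+\tfrac12(g^2-g)\ \ge\ \tfrac12g(3g-1)\ \ge\ 0.$$

*The rank-$s$ matrices in $\mathbb S^r$ have dimension at most $N\eta+q$.* Their dimension is $\delta=\Delta(r)-\Delta(r-s)$. There are three cases.

- If $s\ge2d$, then $N\eta=M$ and $\delta\le\Delta(r)\le M+q$.
- If $s<2d$ and $r\le2d$, then $\delta\le2ds-\frac12s(s-1)\le2ds-\frac12s(s-2)=4\eta\le N\eta$.
- If $s<2d$ and $r\ge2d+1$, then
$$\frac{\Delta(r-s)}{\Delta(r)}=\Big(1-\frac sr\Big)\Big(1-\frac s{r+1}\Big)\ge\Big(1-\frac ad\Big)\Big(1-\frac a{d+1}\Big)=\frac{\Delta(d-a)}{\Delta(d)}.$$
Hence $\delta\le\Delta(r)\,\eta/\Delta(d)\le(M+q)\,\eta/\Delta(d)\le N\eta+q$.

The $N$ blocks vary independently. The two estimates thus show that

$$\dim\{(V,S):\ 0\ne S\in\mathcal S(V)\}\le nr+q.$$

Consequently, the matrices $V$ with $\dim\mathcal S(V)\ge q+1$ form a set of positive codimension in $\mathbb R^{n\times r}$.

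Finally, $\mathcal S(V)$ depends only on the row spaces of the blocks. Polar decomposition identifies the matrices with full-rank blocks with the product of $\mathcal M_r$ and $N$ positive definite cones. The exceptional set therefore also has positive codimension in $\mathcal M_r$. ∎
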